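# Sharp Joint Detection of Parametric and Nonparametric Effects in Partial Linear Models for Gene-Environment Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a generalized partial linear varying-coefficient model, a gene may interact linearly with $p$ environmental variables and nonlinearly with a further one. Liu, Zhong and Cui (2020) tested both effects jointly and derived the local power of their statistic for fixed $p$ and a fixed level. We determine the power that any joint test can guarantee. We assume bounded covariates of at most polylogarithmic dimension, a continuous and nondegenerate information matrix, sub-exponential responses, and Hölder smoothness above $1/2$. The lower bounds also assume an exponential family and a sufficiently large class of baseline functions. Let $a$ and $t$ be the standardized sizes of the two effects. If the smoothness is unknown and the level $\epsilon_n$ tends to zero at most polynomially fast, the joint detection boundary is
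$$a^2-p\log(1+a^2/p)+(t^2-2\log\log n)_+=2\log(1/\epsilon_n),$$
up to factors $1+o(1)$ in $a$ and $t$. One explicit test attains the whole boundary. For a fixed level, fixed $p$ and a known smoothness class, we characterize the attainable worst-case power curves at any given target size of the nonlinear effect. We also prove $\chi^2$ approximations with vanishing relative error down to polynomially small tail probabilities.

**Keywords and phrases:** Adaptive test, detection boundary, joint test, minimax power, moderate deviations, partially linear.

## 1 Introduction

The effect of a genetic variant on a trait often depends on the environment. For some exposures, such as smoking status, a linear gene-environment (G×E) interaction is adequate. For continuous exposures, the form of the dependence may be better left unspecified (Ma et al. 2011). The generalized partial linear varying-coefficient model (GPLVCM) allows both kinds. Its linear predictor for a trait $Y$ is
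$$\eta=\mathbf Z^T\boldsymbol\alpha_0+\beta_0(U)+\{\mathbf X^T\boldsymbol\alpha_1+\beta_1(U)\}G,\tag{1}$$
where $G$ is the genotype, $U$ is a continuous exposure, and $\mathbf X\in\mathbb R^p$ is a subvector of $\mathbf Z\in\mathbb R^q$.

Separate tests for $\boldsymbol\alpha_1$ and $\beta_1$ can be built from profile and generalized likelihood ratios (Fan et al. 2001; Fan and Huang 2005). Cheng and Shang (2015) treated a Euclidean parameter jointly with the value of a function at a point. Liu, Zhong and Cui (2020), henceforth LZC, considered the global hypothesis
$$H_0:\ \boldsymbol\alpha_1=\mathbf 0,\quad\beta_1(\cdot)=0.\tag{2}$$
They added a Wald statistic to a squared standardized likelihood ratio with bandwidth $h$. Their Theorem 4 gives a $\chi^2_{p+1}$ null limit. Their Theorem 6 gives a noncentral limit along alternatives of orders $n^{-1/2}$ and $n^{-1/2}h^{-1/4}$, where $nh^4\to0$. In simulations, the joint test gained power when both effects were present and lost power when one was absent. LZC left open the conditions under which a gain occurs.

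Sharp optimality results are available for a nonparametric effect alone. Ermakov (1990) found the exact minimax power over ellipsoids in white noise. Ingster and Sapatinas (2009) and Comminges and Dalalyan (2013) obtained regression versions. Spokoiny (1996) showed that unknown smoothness costs a $\log\log n$ factor, and Ingster and Suslina (2003, Ch. 7; 2004) found the sharp threshold and studied small levels. Ji and Nussbaum (2017) considered an unknown radius, and Kim (2026) gave rates for prescribed error probabilities.

Combining tests is also a classical subject. Monotone rules were studied by Birnbaum (1954), and Littell and Folks (1971) proved that the rule of Fisher (1932) is Bahadur optimal at fixed alternatives. Fan et al. (2015) enhance a test with a second statistic of vanishing size. These works do not determine the joint minimax power for (2).

Under the conditions summarized in the abstract and stated in the Appendix, we prove three results.

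1. Theorem 1 constructs a parametric and a nonparametric statistic whose $p$-values are independent and uniform under $H_0$, with vanishing *relative* error down to $n^{-C}$. A special case is a $\chi^2_{p+1}$ test that remains valid at such levels.
2. Theorem 2 describes all attainable worst-case power curves for a fixed level, fixed $p$, a known smoothness class and a given target size of $\beta_1$. It shows that some loss against single effects is unavoidable, and that the sum-of-squares rule of LZC is dominated.
3. Theorem 3, the main result, gives the joint detection boundary for unknown smoothness, polylogarithmic $p$, and levels that vanish at most polynomially fast. It identifies when two effects that cannot be detected alone can be detected together.

The power guarantees are uniform over Hölder balls. In Theorem 2, the nonparametric rate is $n^{-2s/(4s+1)}$, which is $n^{-4/9}$ for $s=2$. The bandwidth condition of LZC keeps their rate above $n^{-7/16}$. We require less smoothness of $\beta_0$ and $\beta_1$ than LZC do, but we add boundedness, tail and continuity conditions.

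Section 2 defines the signal sizes and the estimators. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Model and estimation

Let $\mathbf V=(\mathbf Z,U,G)$, with $U\in[0,1]$ having density $f$. We assume
$$E(Y|\mathbf V)=\mu(\eta),\qquad \mathrm{Var}(Y|\mathbf V)=\sigma^2v(\eta),$$
where $\mu$ and $v$ are known and $\sigma^2$ is unknown. Put $\mathbf W=(\mathbf Z^T,G\mathbf X^T)^T$, $\mathbf D=(1,G,\mathbf W^T)^T$ and $\boldsymbol\alpha=(\boldsymbol\alpha_0^T,\boldsymbol\alpha_1^T)^T$.

For $k=\lceil s\rceil-1$, let $[g]_s=\sup_{x\ne y}|g^{(k)}(x)-g^{(k)}(y)|/|x-y|^{s-k}$. Throughout, $s$ belongs to a compact interval $\mathcal S\subset(1/2,\infty)$, possibly a single point, on which $k$ is constant. The parameter set $\Theta_s$ consists of all $\vartheta=(\boldsymbol\alpha,\beta_0,\beta_1)$ with
$$|\mathbf Z^T\boldsymbol\alpha_0|,\ |\mathbf X^T\boldsymbol\alpha_1|,\ |\beta_0|,\ |\beta_1|\le B,\qquad[\beta_0]_{s_0}\le L_0,\qquad[\beta_1]_s\le L.$$
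Here $B,L_0,L>0$ are fixed, and $s_0$ is either a fixed number above $1/2$ or equal to $s$.

Let $w=\mu'(\eta)^2/\{\sigma^2v(\eta)\}$. The efficient informations for $\beta_1(u)$ and $\boldsymbol\alpha_1$ are defined by
$$J(u)=f(u)\min_cE\{w(G-c)^2|U=u\},$$
$$\mathbf x^T\mathcal I\mathbf x=\min_{\mathbf a,b_0,b_1}E\big[w\{G\mathbf X^T\mathbf x-\mathbf Z^T\mathbf a-b_0(U)-Gb_1(U)\}^2\big].\tag{3}$$
The role of Ermakov's constant is played by
$$\kappa_s=\inf\int_{\mathbb R}\{Eg(0)g(x)\}^2dx,$$
where the infimum is over stationary processes with $[g]_s\le1$ and $Eg(0)^2=1$. With $A=\int_0^1J^{1/(2s+1)}$, the two standardized signal sizes at $\vartheta$ are given by
$$a_n^2=n\boldsymbol\alpha_1^T\mathcal I\boldsymbol\alpha_1,\qquad t_n^2=\frac{\kappa_sn^2\big(\int J\beta_1^2\big)^{2+1/(2s)}}{2A^{1+1/(2s)}L^{1/s}}.\tag{4}$$

### 2.1 Parameter estimation in the GPLVCM

Let $\omega_n=\exp\sqrt{\log n}$. We linearize the model with the working responses of Nelder and Wedderburn (1972). As in Comminges and Dalalyan (2013), we use a small pilot sample and leave out diagonal terms from quadratic forms. Any statistic that is undefined is set to zero.

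*Step 1.* Take the first $n_0=\lfloor n/\log n\rfloor$ observations, and cut $[0,1]$ into $\lceil\sqrt n/\omega_n\rceil$ equal intervals. Within each interval, maximize the concave function
$$\mathbf b\mapsto\sum_i\Big\{Y_i\mathbf D_i^T\mathbf b-\int_0^{\mathbf D_i^T\mathbf b}\mu\Big\}.$$
Put $\hat\eta=\mathbf D^T\hat{\mathbf b}$, using the interval that contains $U$. Let $\hat\sigma^2$ be the pilot average of $\{Y_i-\mu(\hat\eta_i)\}^2/v(\hat\eta_i)$.

*Step 2.* For $i>n_0$, define
$$Y_i^*=\hat\eta_i+\frac{Y_i-\mu(\hat\eta_i)}{\mu'(\hat\eta_i)},\qquad\hat w_i=\frac{\mu'(\hat\eta_i)^2}{\hat\sigma^2v(\hat\eta_i)}.$$
Cut $[0,1]$ into $N=\lceil n/\omega_n\rceil$ equal *cells*. Within each cell, use $\hat w$-weighted least squares to form the residuals $\tilde{\mathbf W}_i$ of $\mathbf W_i$ on $(1,G_i)$, and $\tilde G_i$ of $G_i$ on $1$. Put
$$\hat{\boldsymbol\alpha}=\Big(\sum\hat w_i\tilde{\mathbf W}_i\tilde{\mathbf W}_i^T\Big)^{-1}\sum\hat w_i\tilde{\mathbf W}_iY_i^*,\qquad\boldsymbol\xi=\sqrt n\,\hat{\mathcal I}^{1/2}\hat{\boldsymbol\alpha}_1.$$
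Here $\hat{\mathcal I}^{-1}$ is the lower right $p\times p$ block of $(n^{-1}\sum\hat w_i\tilde{\mathbf W}_i\tilde{\mathbf W}_i^T)^{-1}$. On cell $c$, let $\hat J$ equal $\hat J_c=(N/n)\sum_{i\in c}\hat w_i\tilde G_i^2$.

*Step 3.* Choose $\gamma$ and integers $M,d$ with
$$0\le\gamma\le1,\qquad\omega_n\le M\le n^{2/3},\qquad2\le d\le\log n.\tag{5}$$
Cut $[0,1]$ into $M$ *blocks* with equal values of $\int\hat J^\gamma$. Cut block $b$ into $d$ equal *bins* $I_{bj}$, and assign each cell, with its observations, to the bin containing its midpoint. Summing over the observations assigned to $I_{bj}$, put
$$y_{bj}=\frac{\sum\hat w_i\tilde G_i(Y_i^*-\mathbf W_i^T\hat{\boldsymbol\alpha})}{(\sum\hat w_i\tilde G_i^2)^{1/2}},\qquad\mathbf S=\mathbf S(y)=\Big(M^{-1/2}\sum_{b=1}^My_{bj}y_{bl}\Big)_{j<l}.$$
The vector $\mathbf S$ has dimension $d_*=d(d-1)/2$.

## 3 Hypothesis test

### 3.1 Null distribution

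Let $P_\xi$ and $P_S$ be the $\chi^2_p$ and $\chi^2_{d_*}$ upper tail probabilities at $\|\boldsymbol\xi\|^2$ and $\|\mathbf S\|^2$. Write $\chi^2_m(y)$ for the upper $y$-quantile.

**Theorem 1.** *Assume A.1–A.3 and (5). For every $C$, uniformly over the null parameters and over $y_1,y_2\in[n^{-C},1]$,*
$$P(P_\xi\le y_1,\ P_S\le y_2)=y_1y_2\{1+o(1)\},$$
$$P\{\|\boldsymbol\xi\|^2+\|\mathbf S\|^2\ge\chi^2_{p+d_*}(y_1)\}=y_1\{1+o(1)\}.$$

For $d=2$, the limit is the $\chi^2_{p+1}$ law of LZC. Control of the relative error justifies a Bonferroni correction over polynomially many variants, which convergence in distribution does not.

### 3.2 Power at a fixed level

The worst-case power of a test $\phi_n$ is
$$\Pi_n(\phi_n;a,t)=\inf\{E_\vartheta\phi_n:\ s\in\mathcal S,\ \vartheta\in\Theta_s,\ a_n\ge a,\ t_n\ge t\}.$$
A *monotone rule* is a function $\psi:[0,\infty)\times\mathbb R\to[0,1]$ that is nondecreasing in each argument. Its Gaussian power is $\Psi(a,t)=E\psi(\|\boldsymbol\xi_\infty\|,\zeta)$, where $\boldsymbol\xi_\infty\sim N_p(\boldsymbol\theta,I)$ and $\zeta\sim N(t,1)$ are independent and $\|\boldsymbol\theta\|=a$.

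**Theorem 2.** *Assume A.1–A.3. Fix $p$, $\mathcal S=\{s\}$, $\tau>0$ and $\epsilon\in(0,1)$.*

*(a) For every monotone rule $\psi$, there are tests $\phi_n=\psi(\|\boldsymbol\xi\|,\mathbf k^T\mathbf S)$, with the unit vector $\mathbf k$ and $(\gamma,M,d)$ tuned to the class and to $\tau$, such that $E_\vartheta\phi_n\to\Psi(0,0)$ uniformly under $H_0$ and*
$$\liminf_n\Pi_n(\phi_n;a,t)\ge\Psi(a,t)\quad\text{for all }a\ge0,\ t\in\{0,\tau\}.$$

*(b) Assume also A.4. For any tests $\phi_n$ of asymptotic level $\epsilon$, there is one monotone rule with $\Psi(0,0)\le\epsilon$ and*
$$\liminf_n\Pi_n(\phi_n;a,t)\le\Psi(a,t)\quad\text{for all }a\ge0,\ t\in\{0,\tau\}.$$

Let $\mathcal B_a(\|\mathbf x\|)$ be the average of $\exp(\boldsymbol\theta^T\mathbf x-a^2/2)$ over the sphere $\|\boldsymbol\theta\|=a$. In the corollary, the power of a test means $\liminf\Pi_n$ at asymptotic level $\epsilon$.

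**Corollary 1.** *Under the conditions of Theorem 2(b), let $a>0$.*

*(i) The largest power at $(a,\tau)$ is that of the rule $1\{\mathcal B_a(r)e^{\tau z}>c\}$ of size $\epsilon$. It strictly exceeds the largest powers at $(a,0)$ and $(0,\tau)$, which belong to the rules that use only $r$ and only $z$.*

*(ii) A test with the largest power at $(a,0)$ has power at most $\epsilon$ at $(0,\tau)$, and conversely.*

*(iii) The rule $1\{r^2+z^2>c\}$, whose Gaussian power is a noncentral $\chi^2_{p+1}$ tail, is dominated by the monotone rule*
$$1\big[\Phi(z)>2\Phi\{(c-r^2)_+^{1/2}\}-1\big],$$
*where $\Phi$ is the standard normal distribution function. Their Gaussian powers agree when $t=0$, and the second is strictly larger when $t>0$.*

### 3.3 Power at vanishing levels

Let $\lambda_n=\log\log n$ and $d=\max(2,\lceil\lambda_n^{1/3}\rceil)$. Let $\mathcal D$ contain the pairs $(\gamma,M)$ satisfying (5) for which $d\gamma$ is an integer and $M=\lceil(1+1/d)^j\rceil$ for an integer $j$. We apply Fisher's rule to $P_\xi$ and a Bonferroni-adjusted $P_S$:
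$$F_n=-2\log P_\xi-2\log\min\Big(1,\ |\mathcal D|\min_{\mathcal D}P_S\Big),\qquad\phi_n^*=1\{F_n>\chi^2_4(\epsilon_n)\}.$$
This test uses none of $s,L,s_0,L_0,B,\kappa_s,\sigma^2$ or the covariate law. Define
$$H_p(y)=y-p\log(1+y/p),\qquad\mathcal H_n(a,t)=H_p(a^2)+(t^2-2\lambda_n)_+.$$

**Theorem 3.** *Assume A.1–A.3. Let $\ell_n=\log(1/\epsilon_n)\to\infty$ with $\ell_n=O(\log n)$, and fix $\delta_0\in(0,1)$.*

*(a) The size of $\phi_n^*$ is at most $\epsilon_n\{1+o(1)\}$. Its power tends to one uniformly over $s\in\mathcal S$ and $\vartheta\in\Theta_s$ such that*
$$\mathcal H_n\{(1-\delta_0)a_n,(1-\delta_0)t_n\}\ge2\ell_n.$$

*(b) Assume also A.4, and let $\mathcal S$ have positive length. Let $a,t\ge0$, which may depend on $n$, satisfy*
$$\mathcal H_n\{(1+\delta_0)a,(1+\delta_0)t\}\le2\ell_n.$$
*Then $\Pi_n(\phi_n;a,t)\to0$ for all tests $\phi_n$ of size $O(\epsilon_n)$.*

Each effect contributes its own term to $\mathcal H_n$. A joint test therefore detects a pair of individually undetectable effects when both terms are below $2\ell_n$ and their sum is above it, up to the factors $1\pm\delta_0$. An example is fixed $p$, $\epsilon_n=1/n$ and $a^2=t^2=1.5\log n$. In contrast, a nonlinear effect with $t^2<2\lambda_n$ gives no first-order help in detecting the linear one. Since $\phi_n^*$ also attains the boundary on both axes, it pays no first-order price when one effect is absent.

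## 4 Discussion

Theorems 2 and 3 answer the question of LZC in the minimax sense. In the fixed-level setting, combining the components gives a strict gain when both are present and forces a trade-off when only one is. At vanishing levels, the trade-off disappears to first order, and the gain is described by one additive formula.

The results are asymptotic, and we have not studied finite-sample behavior. Assumption A.3 excludes allele frequencies tending to zero. The lower bounds do not cover a baseline known to be smoother than $\beta_1$. We treat (2), and not the extension in LZC in which $\beta_1$ has unknown parameters under the null. Finally, we have no closed form for $\kappa_s$, although $\phi_n^*$ does not need it.

## Appendix: Proofs

**Notations.** We write $\|\cdot\|$ for Euclidean, $L_2$ and Hilbert–Schmidt norms. The symbol $\tilde O(x)$ means $O(x\log^Cn)$ for some $C$, and $\tilde o(1)$ means $O(\log^{-C}n)$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. All bounds are uniform in $s$, $\vartheta$ and the choices in (5).

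**Assumptions.** The constants below do not depend on $n$, $s$ or $\vartheta$.

A.1 The observations are i.i.d., and the law of $\mathbf V$ does not depend on $\vartheta$. We have $0\le G\le2$, the entries of $\mathbf Z$ are bounded, and $1\le p\le q=\tilde O(1)$.

A.2 $\mu\in C^2(\mathbb R)$ with $\mu'>0$, $v\in C^1(\mathbb R)$ with $v>0$, and $\sigma^2>0$ is fixed. For some $c>0$, $E[\exp\{c|Y-\mu(\eta)|\}\mid\mathbf V]\le2$.

A.3 The matrices $\Omega(u)=f(u)E(w\mathbf D\mathbf D^T|U=u)$ have eigenvalues in a fixed compact subset of $(0,\infty)$, and they are equicontinuous in $u$ in operator norm.

A.4 (Lower bounds only.) The conditional laws of $Y$ form a fixed natural exponential family indexed by $\eta$. Either $s_0<\min\mathcal S$, or $s_0=s$ and $L_0\ge2L$.

Put $\mathcal E=n\int J\beta_1^2$ and $\Lambda_t=\{\kappa_sn^2L^4A^{4s+2}/(2t^2)\}^{1/(4s+1)}$. For $\beta_1\ne0$, (4) gives
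$$\mathcal E=nL^2A^{2s+1}\Lambda_{t_n}^{-2s}=t_n(2\Lambda_{t_n}/\kappa_s)^{1/2}.\tag{6}$$

Let $\mathcal C_T$ be the convex set of kernels $R=E\,g\otimes g$, where $g$ is a random function on $[0,T]$ with $[g]_s\le1$ and $E\|g\|^2=T$. Put $\kappa_{s,T}=\inf_{\mathcal C_T}\|R\|^2/T$. A family of functions vanishing outside $(0,T)$ is *glueable* if
$$\Big[\sum_bc_bh_b^sg_b\{(\cdot-u_b)/h_b\}\Big]_s\le1$$
for all members $g_b$, all $|c_b|\le1$, and all disjoint intervals $(u_b,u_b+Th_b)$.

**Lemma 1.** *Uniformly on $\mathcal S$, $\kappa_s$ is bounded away from $0$ and $\infty$, and $\kappa_{s,T}\to\kappa_s$ as $T\to\infty$. For each $\delta>0$, there are $T\ge1$ and a symmetric random member $g$ of a glueable family such that*
$$E\|g\|^2=T,\qquad\kappa_s\le\|Eg\otimes g\|^2/T\le(1+\delta)\kappa_s.$$
*Uniformly in $s$, $T$ is bounded and these functions are bounded and equicontinuous.*

**Proof.** Restricting a stationary process to $[0,T]$ shows that $\kappa_{s,T}\le\kappa_s$. Conversely, let $g$ be symmetric and glueable, with $E\|g\|^2=T$ and kernel $R$. Place independent copies on consecutive intervals and shift by a uniform variable on $[0,T]$. The result is stationary with covariance $x\mapsto T^{-1}\int R(y,y+x)dy$. By Cauchy–Schwarz,
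$$\kappa_s\le\|R\|^2/T.\tag{7}$$
The dilation $g\mapsto c^sg(\cdot/c)$ preserves glueability. It multiplies $T$, $E\|g\|^2/T$ and $\|R\|^2/T$ by $c$, $c^{2s}$ and $c^{4s+1}$. A dilated smooth bump with a random sign thus gives $\kappa_s\le C$.

Suppose $[g]_s\le1$. Split an interval $I$ into pieces of length between $r$ and $2r$, and let $P$ project onto piecewise polynomials of degree $k$. Taylor's theorem and $\mathrm{tr}(PR)\le(\mathrm{rank}\,P)^{1/2}\|R\|$ give
$$\|g1_I-Pg\|^2\le C_1|I|r^{2s},\qquad E\|Pg\|^2\le C(|I|/r)^{1/2}\|R\|.\tag{8}$$
Taking $I=[0,T]$ and a small constant $r$ yields $\kappa_{s,T}\ge c>0$ for $T\ge1$. Taylor's theorem and equivalence of norms on polynomials also give
$$\|g^{(j)}\|_\infty\le C(r^{s-j}+r^{-j-1/2}\|g\|),\qquad j\le k,\ r\le T.\tag{9}$$

Now let $T\to\infty$, and choose $R\in\mathcal C_T$ with $\|R\|^2\le\kappa_{s,T}T+1$. Use (8) with $r=\log T$. On the event $\|g\|^2>2C_1Tr^{2s}$, we have $\|g\|^2\le2\|Pg\|^2$. This event therefore contributes $O(T/\sqrt{\log T})$ to $E\|g\|^2$. Set $g=0$ on it. This lowers $R$ in the positive semidefinite order, so it does not increase $\|R\|$. Since $s>1/2$, (9) with $r=\sqrt T$ now gives $\|g^{(j)}\|_\infty\le CT^{(s-j)/2}$.

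Let $l=T^{3/4}$. Choose a smooth $0\le\varphi\le1$ that vanishes outside $[l,T-l]$, equals one on $[2l,T-2l]$, and satisfies $\|\varphi^{(j)}\|_\infty\le Cl^{-j}$. Leibniz's rule gives
$$[\varphi g]_s\le1+C(\sqrt T/l)^{s-k},\qquad\|(\varphi g)^{(k)}\|_\infty=o(l^{s-k}).$$
The supports of two rescaled copies are at least $l(h_b+h_{b'})$ apart. Hence the functions $\varphi g$, divided by a factor $1+o(1)$, are glueable.

Multiplication by $\varphi$ does not increase $\|R\|$. By (8) with $r=1$ on the two end intervals, it lowers $E\|g\|^2$ by $O(l+\sqrt{lT})=o(T)$. Attach a random sign, and dilate by a factor $1+o(1)$ so that $E\|g\|^2$ equals the new length. The resulting ratio $\|R\|^2/T$ is at most $\{1+o(1)\}\kappa_{s,T}$. Together with (7), this proves the remaining claims. ∎

Let $\mathcal F$ be generated by the pilot sample and all covariates. In Lemmas 2 and 3 and their applications, we condition on $\mathcal F$, within an $\mathcal F$-event of overwhelming probability. The choices in (5) may be $\mathcal F$-measurable.

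**Lemma 2.** *We have $\hat J=\{1+o(1)\}J$ uniformly and $\hat{\mathcal I}=\{1+o(1)\}\mathcal I$ as quadratic forms. W.o.p.,*
$$\boldsymbol\xi=\sqrt n\,\hat{\mathcal I}^{1/2}\boldsymbol\alpha_1+\boldsymbol\xi^0+\tilde o(1),\qquad\mathbf S=\mathbf S^0+\mathbf S(m)+\tilde o(1)(1+\mathcal E/\sqrt M).$$
*Here, summing over the cells assigned to $I_{bj}$, with midpoints $u_c$,*
$$m_{bj}=(n/N)^{1/2}\sum_c\hat J_c\beta_1(u_c)\Big/\Big(\sum_c\hat J_c\Big)^{1/2}.$$
*The vector $(\boldsymbol\xi^0,\mathbf S^0)$ has covariance $I+\tilde o(1)$. It is a sum of $M$ independent centered vectors, each of which is $\tilde O(M^{-1/2})$ w.o.p. and in every fixed $L_r$ norm.*

**Proof.** Both $\beta_0$ and $\beta_1$ are uniformly Hölder continuous with some exponent above $1/2$. In a pilot interval with midpoint $u$, consider the average objective at $\mathbf b=(\beta_0(u),\beta_1(u),\boldsymbol\alpha)$. Bernstein's inequality and the Hölder bound show that its gradient is $\tilde O(n^{-1/4}\omega_n^{-1/2})$ w.o.p. By A.3, it is w.o.p. strongly concave, with a constant modulus, on a ball of radius $1/\sup\|\mathbf D\|$. Hence
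$$\sup|\hat\eta-\eta|^2=n^{-1/2}\tilde o(1),\qquad\hat\sigma^2=\sigma^2+\tilde o(1).$$

Put $e_i=\{Y_i-\mu(\eta_i)\}/\mu'(\hat\eta_i)$. For $i$ in cell $c$, Taylor's theorem gives
$$Y_i^*=\mathbf W_i^T\boldsymbol\alpha+\beta_0(u_c)+G_i\beta_1(u_c)+e_i+r_i.\tag{10}$$
The $r_i$ are $\mathcal F$-measurable with $\max|r_i|=n^{-1/2}\tilde o(1)$. The $e_i$ are independent, centered and sub-exponential, with $\hat w_i\mathrm{Var}(e_i)=1+\tilde o(1)$.

Each cell contains of order $\omega_n$ observations. Bernstein's inequality therefore gives, w.o.p. and simultaneously for all cells,
$$(N/n)\sum_{i\in c}\hat w_i\mathbf D_i\mathbf D_i^T=\Omega(u_c)+o(1)\tag{11}$$
in operator norm. The pairs $(\hat J,\hat{\mathcal I})$ and $(J,\mathcal I)$ are minima of the same quadratic forms, built from the left side of (11) and from $\Omega$. This proves the first claim.

Substituting (10) into $\hat{\boldsymbol\alpha}$ gives the expansion of $\boldsymbol\xi$, with
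$$\boldsymbol\xi^0=\sum\mathbf c_ie_i,\qquad\|\mathbf c_i\|=\tilde O(n^{-1/2}),\qquad\sum\mathbf c_i\mathbf c_i^T/\hat w_i=I.\tag{12}$$
It also gives $\sqrt n\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|=\tilde O(1)$ w.o.p.

Similarly, $y=m+z+\varrho$, where $z_{bj}=\sum\hat w_i\tilde G_ie_i/(\sum\hat w_i\tilde G_i^2)^{1/2}$ and $\varrho$ collects the terms in $r_i$ and $\hat{\boldsymbol\alpha}-\boldsymbol\alpha$. By Cauchy–Schwarz, $\varrho$ is a combination of $p+q+1$ $\mathcal F$-measurable arrays of norm $\tilde O(1)$, with coefficients that are $\tilde O(1)$ w.o.p. Also $\|m\|^2\le C(1+\mathcal E)$. A linear form in $z$ with $\mathcal F$-measurable coefficients $x$ is $\tilde O(\|x\|)$ w.o.p. With $\mathbf S^0=\mathbf S(z)$, expanding the products gives
$$\|\mathbf S-\mathbf S^0-\mathbf S(m)\|=\tilde O\{M^{-1/2}(1+\mathcal E^{1/2})\}=\tilde O(M^{-1/4})(1+\mathcal E/\sqrt M).$$

Finally, group the terms of $(\boldsymbol\xi^0,\mathbf S^0)$ by block. Each block has $O(n/M)$ observations, which gives the size bound. The $z_{bj}$ have variance $1+\tilde o(1)$ and use disjoint sets of observations. So the products $z_{bj}z_{bl}$, $j<l$, are uncorrelated with each other and with every $e_i$. This gives the covariance. ∎

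**Proof of Theorem 1.** We use the replacement method of Lindeberg (1922) in multiplicative form. Let $0<f_0\le1$ be a function on $\mathbb R^{p+d_*}$ whose logarithm is $\Gamma$-Lipschitz, where $1\le\Gamma=\tilde O(1)$. For a standard normal vector $\mathbf N$, we claim that under $H_0$,
$$Ef_0(\boldsymbol\xi,\mathbf S)=\{1+o(1)\}Ef_0(\mathbf N)+O(n^{-C})\quad\text{for every }C.\tag{13}$$

A change of $\tilde o(1)$ in the argument multiplies $f_0$ by $1+o(1)$. By Lemma 2, we may thus replace $(\boldsymbol\xi,\mathbf S)$ with $\sum_b\mathbf s_b$, where the $\mathbf s_b$ are the block vectors, truncated at $\tilde O(M^{-1/2})$ and recentered. The covariance remains $I+\tilde o(1)$.

Let $f_1$ be the convolution of $f_0$ with a normal density of standard deviation $\{\Gamma(p+d_*)\log n\}^{-1}$. Then $f_1=\{1+o(1)\}f_0$, $\log f_1$ is $\Gamma$-Lipschitz, and the third directional derivatives of $f_1$ are bounded by $\tilde O(1)f_1$.

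Replace the $\mathbf s_b$ one at a time by independent centered normal vectors $\mathbf N_b$ with the same covariances. If $\mathbf R$ is the sum of the other terms, Taylor's theorem gives
$$|Ef_1(\mathbf R+\mathbf s_b)-Ef_1(\mathbf R+\mathbf N_b)|\le\tilde O(M^{-3/2})Ef_1(\mathbf R)\le\tilde O(M^{-3/2})Ef_1(\mathbf R+\mathbf s_b).$$
The $M$ replacements change the expectation by a factor $1+\tilde O(M^{-1/2})$. The final normal vector can be coupled within $\tilde o(1)$ of $\mathbf N$ w.o.p. This proves (13).

Let $r_1,r_2=\tilde O(1)$ be the radii corresponding to $y_1,y_2$, and take
$$f_0=\exp\{-\Gamma(r_1-\|\boldsymbol\xi\|)_+-\Gamma(r_2-\|\mathbf S\|)_+\},\qquad\Delta=\Gamma^{-1}\log^2n.$$
This function is at least the indicator of the event of interest. It is at most $e^{-\log^2n}$ plus the indicator of the event with radii $r_j-\Delta$. Starting from the radii $r_j+\Delta$ gives the reverse comparison.

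Every $\chi$ distribution has hazard rate at most $r+1$ at $r$, because the ratio of its densities at $r+x$ and $r$ is at least $e^{-rx-x^2/2}$. Hence, if $\Gamma$ is a large power of $\log n$, moving a radius by $\Delta$ changes the tail by a factor $1+o(1)$. The first statement follows from (13). The second follows in the same way with a single radius. ∎

**Lemma 3.** *For each small $\delta>0$, there are $T$, $d_0$ and unit vectors $\mathbf k=\mathbf k(s,d)$, $d\ge d_0$, with the following property. If $t>0$, $\gamma=1/(2s+1)+o(1)$ and $(1+\delta)\Lambda_t\le MT\le(1+3\delta)\Lambda_t$, then w.o.p.*
$$\mathbf k^T(\mathbf S-\mathbf S^0)\ge t\{1(t_n\ge t)-4\delta\}-o(1).$$

**Proof.** Choose $T$ with $\kappa_{s,T}\ge(1-\delta)\kappa_s$ on $\mathcal S$. Let $K$ be the element of least norm in the closure of $\mathcal C_T$. It is positive semidefinite, and
$$\langle R,K\rangle\ge\|K\|^2=\kappa_{s,T}T\quad\text{for all }R\in\mathcal C_T.\tag{14}$$
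Let $\pi_1,\dots,\pi_d$ be the $L_2$-normalized indicators of $d$ equal parts of $[0,T]$. Put $K_{jl}=\langle K,\pi_j\otimes\pi_l\rangle$ and $K_d=\sum_{j\ne l}K_{jl}\pi_j\otimes\pi_l$. By (9), $K$ is bounded and Hölder of order $1/2$, uniformly in $s$. Hence $\|K-K_d\|\le C_Td^{-1/2}$. Define $\mathbf k=(\sqrt2K_{jl}/\|K_d\|)_{j<l}$.

Write block $b$ as $[u_b,u_b+Th_b]$, and put
$$m^\circ_{bj}=\{nJ(u_b)/|I_{bj}|\}^{1/2}\int_{I_{bj}}\beta_1.$$
Within this block, $\hat J_c=\{1+o(1)\}J(u_b)$. The function $\beta_1$ varies by $o(n^{-1/2})$ on a cell. The cells assigned to a bin differ from it by a set of relative length $o(1)$. By Cauchy–Schwarz, these facts give $\|m-m^\circ\|^2=o(1+\mathcal E)$, and hence
$$\|\mathbf S(m)-\mathbf S(m^\circ)\|=o\{(1+\mathcal E)/\sqrt M\}.$$

By the choice of blocks, the numbers $\rho_b=nL^2J(u_b)h_b^{2s+1}$ all equal $\{1+o(1)\}nL^2\{A/(MT)\}^{2s+1}$. Let $\rho=\max_b\rho_b$ and
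$$g_b(x)=(\rho_b/\rho)^{1/2}\frac{\beta_1(u_b+h_bx)}{Lh_b^s},\qquad\hat R=\frac1M\sum_bg_b\otimes g_b,\qquad\varsigma=\frac{\mathrm{tr}\hat R}{T}.$$
Then $[g_b]_s\le1$, $m^\circ_{bj}=\sqrt\rho\langle g_b,\pi_j\rangle$ and $\rho MT\varsigma=\{1+o(1)\}\mathcal E$.

If $t_n\ge t$, then (6) gives $\varsigma=\{1+o(1)\}(MT/\Lambda_{t_n})^{2s}\ge1$. In that case $\hat R/\varsigma\in\mathcal C_T$ and (14) applies. In all cases $\langle\hat R,K\rangle\ge0$ and $\|\hat R\|\le\varsigma T$. For large $d$ and $n$, it follows that
$$\mathbf k^T\mathbf S(m^\circ)=\frac{\rho\sqrt M\langle\hat R,K_d\rangle}{\sqrt2\|K_d\|}\ge\{1(t_n\ge t)-\delta\}\,\mathcal E\Big(\frac{\kappa_s}{2MT}\Big)^{1/2}.$$
The remainders above and in Lemma 2 change $\delta$ to $2\delta$ and subtract $o(1)$. By (6),
$$\mathcal E\{\kappa_s/(2MT)\}^{1/2}=t(t_n/t)^{4s/(4s+1)}\{\Lambda_t/(MT)\}^{1/2}.$$
This is at least $t(1+3\delta)^{-1/2}$ if $t_n\ge t$, and at most $t$ otherwise. ∎

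**Priors for the lower bounds.** We follow the mixture method of Ingster and Suslina (2003), and later average over smoothness as in Spokoiny (1996). Let $P_0$ correspond to $\vartheta=0$. In this construction, $w$, $J$, $A$ and $\mathcal I$ are evaluated at $\vartheta=0$, so $w$ is constant.

The minimizers in (3) are linear in $\mathbf x$. By A.3, they are equicontinuous in $u$ for unit $\mathbf x$. Mollifying them at scale $1/\log n$ gives
$$\tilde{\mathbf X}=G\mathbf X-\mathbf C\mathbf Z-\mathbf b_0(U)-G\mathbf b_1(U),\qquad\tilde{\mathcal I}=wE\tilde{\mathbf X}\tilde{\mathbf X}^T=\{1+o(1)\}\mathcal I,$$
where $\mathbf C$ and all derivatives of $\mathbf b_0,\mathbf b_1$ of fixed order are $\tilde O(1)$. Put
$$\mathbf x_i=(w/n)^{1/2}\tilde{\mathcal I}^{-1/2}\tilde{\mathbf X}_i,\qquad Y_i^\circ=\frac{Y_i-\mu(0)}{\sigma v(0)^{1/2}},\qquad\boldsymbol\Xi=\sum_i\mathbf x_iY_i^\circ.$$

Fix a small $\delta>0$, and let $t$ lie between a positive constant and $\log n$. Take $T$ and independent copies $g_b$ from Lemma 1, with kernel $R$. Let $L'=(1-\delta)L$ and $M=\lceil\Lambda_t'/T\rceil$, where $\Lambda'_t$ is $\Lambda_t$ with $L'$ in place of $L$. Cut $[0,1]$ into $M$ blocks $[u_b,u_b+Th_b]$ with equal values of $\int J^{1/(2s+1)}$. Define
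$$\beta(u)=L'\sum_bh_b^sg_b\{(u-u_b)/h_b\},\qquad\Delta_i=\sqrt w\,\{G_i-E(G|U=u_b)\}\beta(U_i)$$
for $U_i$ in block $b$.

For $\|\boldsymbol\theta\|=\tilde O(1)$, the predictor $\eta_i=w^{-1/2}(\boldsymbol\theta^T\mathbf x_i+\Delta_i)$ has the form (1). Let $\mathcal L(\boldsymbol\theta,\beta)$ be its likelihood ratio with respect to $P_0$. Let $P_{\theta,s}$ be the joint law of $\beta$ and the data, and let $\mathcal L_s$ be the prior mean of $\mathcal L(\mathbf 0,\beta)$. Finally, put $\tilde t^2=t^2\|R\|^2/(\kappa_sT)\in[t^2,(1+\delta)t^2]$.

**Lemma 4.** *Assume A.1–A.4. The following hold conditionally on covariates in a set of probability tending to one.*

*(a) The parameter belongs to $\Theta_s$ and $a_n=\{1+o(1)\}\|\boldsymbol\theta\|$. With prior probability tending to one, $t_n\ge(1-\delta)t$.*

*(b) Under $P_{\theta,s}$, $\|\boldsymbol\Xi\|^2=p+\|\boldsymbol\theta\|^2+O_p(\sqrt p+\|\boldsymbol\theta\|)$ and*
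$$\log\mathcal L(\boldsymbol\theta,\beta)=\boldsymbol\theta^T\boldsymbol\Xi-\|\boldsymbol\theta\|^2/2+\log\mathcal L(\mathbf 0,\beta)+o_p(1).$$

*(c) Under $P_{\theta,s}$, $\log\mathcal L_s\le(1+2\delta)\tilde t^2/2+O_p(1)$. For fixed $p,s,t$, under $P_0$, $(\boldsymbol\Xi,\log\mathcal L_s)$ converges in law to $(\boldsymbol\xi_\infty,\tilde t\zeta-\tilde t^2/2)$, where $(\boldsymbol\xi_\infty,\zeta)$ is standard normal.*

*(d) If $s'\in\mathcal S$ and $|s-s'|\ge\lambda_n^2/\log n$, then $E_{\theta,s}\mathcal L_{s'}\le1+o(1)$.*

*Apart from the bound on $t_n$, (a) and (b) also hold with $\beta=0$.*

**Proof.** Put $\rho=nL'^2\{A/(MT)\}^{2s+1}$. Then
$$\kappa_s\rho^2MT/2\sim t^2,\qquad M\asymp(n/t)^{2/(4s+1)},\qquad\max|\Delta_i|\le Ct^{1/2}M^{1/4}n^{-1/2}.\tag{15}$$
We may assume that $\sum\mathbf x_i\mathbf x_i^T=I+\tilde o(1)$, and that (11) holds for the full sample with the weight $w$.

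(a) Glueability gives $[\beta]_s\le L'$. Since $0\le E(G|U=u_b)\le2$, the corresponding part of $\beta_0$ has $s$-seminorm at most $2L'$. Its supremum tends to zero, so by interpolation its $s_0$-seminorm is $o(1)$ if $s_0<\min\mathcal S$. The terms from $\boldsymbol\theta$ are $\tilde O(n^{-1/2})$ in all these norms. Thus the parameter lies in $\Theta_s$.

Because $\eta\to0$ uniformly, the informations change by factors $1+o(1)$. We have $\boldsymbol\alpha_1=n^{-1/2}\tilde{\mathcal I}^{-1/2}\boldsymbol\theta$, and $\mathcal E=\rho MT\{1+o_p(1)\}$ by the law of large numbers. Hence (4) gives the claim for $a_n$, and $t_n=t(1-\delta)^{1/(2s)}\{1+o_p(1)\}$.

(b) Let $\mathcal K(x)=x^2/2+O(|x|^3)$ be the cumulant function of $Y^\circ$ under $P_0$. By A.4,
$$\log\mathcal L(\boldsymbol\theta,\beta)=\sum_i\{\nu_iY_i^\circ-\mathcal K(\nu_i)\},\qquad\nu_i=\boldsymbol\theta^T\mathbf x_i+\Delta_i+O(\iota^2).$$
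Here $\iota=n^{-1/3-c}$ bounds $|\boldsymbol\theta^T\mathbf x_i|+|\Delta_i|$ for some $c>0$, by (15) and $\min\mathcal S>1/2$. Both $n\iota^3$ and $\sqrt n\iota^2$ are $\tilde o(1)$.

Given $\beta$, the $Y_i^\circ$ are independent, with means $\nu_i+O(\iota^2)$, variances $1+O(\iota)$ and bounded fourth moments. The $g_b$ are independent and symmetric, so the prior second moment of $\|\sum\mathbf x_i\Delta_i\|$ is $\tilde O(M^{-1/2})$. Thus, up to an error that is $\tilde o(1)$ with probability tending to one, $\boldsymbol\Xi-\boldsymbol\theta$ is a centered sum with covariance $I+\tilde o(1)$. The squared norm of that sum has variance $O(p)$, which gives the first statement. Subtracting the two log likelihood ratios leaves
$$\boldsymbol\theta^T\boldsymbol\Xi-\|\boldsymbol\theta\|^2/2-\boldsymbol\theta^T\sum\mathbf x_i\Delta_i+o_p(1),$$
which gives the second.

(c) Write the prior mean of $\mathcal L(\boldsymbol\theta,\beta)$ as $\prod_b(1+\Upsilon_b^\theta)$, and put $\Upsilon_b=\Upsilon_b^0$. Under $P_0$, the $\Upsilon_b^\theta$ are centered and independent across blocks.

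Let $l_b$ be the log likelihood ratio of block $b$ given $g_b$. Since $\sum_{i\in b}\nu_i^2=\tilde O(M^{-1/2})$, the $L_4(P_0)$ norm of $l_b^2e^{|l_b|}$ is $\tilde O(M^{-1/2})$. By symmetry, the prior mean of $\nu_i$ is $\tilde O(n^{-1/2})$, so the prior mean of $l_b$ satisfies the same bound. Therefore $\|\Upsilon_b^\theta\|_{L_4}=\tilde O(M^{-1/2})$.

For two tilts $\nu,\nu'$, the $P_0$-mean of the product of the likelihood ratios over any set of observations is
$$\exp\sum_i\{\mathcal K(\nu_i+\nu_i')-\mathcal K(\nu_i)-\mathcal K(\nu_i')\}=\exp\sum_i\{\nu_i\nu_i'+O(\iota^3)\}.\tag{16}$$
Hence $E_0\Upsilon_b\Upsilon_b^\theta$ is the prior mean of $\exp\{q_1+q_2+O(n\iota^3/M)\}-1$, where primes refer to an independent copy of $g_b$ and
$$q_1=\sum_{i\in b}\boldsymbol\theta^T\mathbf x_i\Delta_i'=\tilde O(M^{-3/4}),\qquad q_2=\sum_{i\in b}\Delta_i\Delta_i'=\rho\{\langle g_b,g_b'\rangle+o(1)\}.$$
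The last equality uses (11) and equicontinuity. Both $q_1$ and $q_2$ have mean zero, and $E\langle g_b,g_b'\rangle^2=\|R\|^2$. Expanding the exponential gives, also when $\boldsymbol\theta=\mathbf 0$,
$$\sum_bE_0\Upsilon_b\Upsilon_b^\theta=\tilde t^2\{1+o(1)\}.$$
For $x\ge-1$, we have $(1+x)^\delta\le1+\delta x-\delta(1-\delta)x^2/2+C|x|^3$. Thus
$$E_{\theta,s}\mathcal L_s^\delta=\prod_bE_0(1+\Upsilon_b^\theta)(1+\Upsilon_b)^\delta\le\exp[\delta(1+\delta)\tilde t^2\{1+o(1)\}/2].$$
Markov's inequality gives the first statement.

For the second, the moment bounds give $\log\mathcal L_s=\sum\Upsilon_b-\tilde t^2/2+o_p(1)$ under $P_0$. By symmetry, $E_0Y_i^\circ\Upsilon_b=O(\iota^2)$ for $i\in b$. So $\mathrm{Cov}(\boldsymbol\Xi,\sum\Upsilon_b)\to0$, and Lyapunov's theorem applies.

(d) Let primes now refer to the prior for $s'$. By (16), the mean in question is $1+o(1)$ times the prior mean of $\exp\sum_i(\boldsymbol\theta^T\mathbf x_i+\Delta_i)\Delta_i'$. Multiply the $g_b$ and $g'_b$ by independent random signs $\boldsymbol\sigma$ and $\boldsymbol\sigma'$, which does not change their laws. The exponent becomes $\mathbf v^T\boldsymbol\sigma'+\boldsymbol\sigma^T\mathbf Q\boldsymbol\sigma'$, with $\|\mathbf v\|^2=\tilde O(M'^{-1/2})$.

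At most $M+M'$ pairs of blocks overlap, and each overlap contains $O\{n/(M\vee M')\}$ observations. By (15),
$$\|\mathbf Q\|^2\le Ct^2\Big(\frac{M\wedge M'}{M\vee M'}\Big)^{1/2}\le C(\log n)^2e^{-c\lambda_n^2}=o(1).$$
Apply Cauchy–Schwarz, and use $\cosh x\le e^{x^2/2}$ to replace the signs by normal variables. The mean over the signs is at most $e^{\|\mathbf v\|^2}\det(I-4\mathbf Q^T\mathbf Q)^{-1/4}=1+o(1)$. ∎

Now give $\boldsymbol\theta$ a prior that is independent of $(s,\beta)$, and let $\bar P$ be the resulting law. Let $\mathcal B$ and $\bar{\mathcal L}$ be the prior means of $\exp(\boldsymbol\theta^T\boldsymbol\Xi-\|\boldsymbol\theta\|^2/2)$ and $\mathcal L(\mathbf 0,\beta)$. Change measure on the event where the remainder in Lemma 4(b) is small, and average over the prior. For every test $\phi_n$ and every event $\mathcal A$ determined by the data, this gives
$$\bar E\phi_n\le\bar P(\mathcal A^c)+\{1+o(1)\}E_0(\phi_n\mathcal B\bar{\mathcal L}1_{\mathcal A})+o(1).\tag{17}$$

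**Proof of Theorem 2.** A monotone rule has countably many discontinuities on each line of slope one, so it is continuous almost everywhere. Also, $\Psi$ is nondecreasing in $a$ and $t$, and it is 1-Lipschitz in $t$.

(a) Use Lemma 3 with $d=d_0$, $\gamma=1/(2s+1)$ and $M=\lceil(1+2\delta)\hat\Lambda_\tau/T\rceil$, where $\hat\Lambda_\tau$ uses $\int\hat J^\gamma$ in place of $A$. By Lemma 2 and Lyapunov's theorem, $(\boldsymbol\xi^0,\mathbf k^T\mathbf S^0)$ is asymptotically standard normal along every parameter sequence. This gives the null limit.

Along any sequence with $a_n\ge a$ and $t_n\ge t$, pass to a subsequence on which $\sqrt n\hat{\mathcal I}^{1/2}\boldsymbol\alpha_1$ converges or diverges in norm. Lemma 3 and monotonicity bound the lower limit of the power from below by $\Psi(a,t)-4\delta\tau$. The same argument applies when $a$ varies with $n$, so the bound is uniform in $a$. Let $\delta\to0$ sufficiently slowly.

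(b) Fix finitely many points $(a_j,t_j)$ with $t_j\in\{0,\tau\}$, and weights $c_j\ge0$. For the $j$th point, take $\boldsymbol\theta$ uniform on the sphere of radius $a_j/(1-\delta)$. Take $\beta=0$ if $t_j=0$, and otherwise use the prior with $t=\tau/(1-\delta)$. By Lemma 4(a), $\Pi_n(\phi_n;a_j,t_j)\le\bar E\phi_n+o(1)$.

By Lemma 4(b,c), $\mathcal B\bar{\mathcal L}$ is tight under $\bar P$. In (17), it can therefore be truncated at a large constant, at an arbitrarily small cost. Now use $\phi_nx\le c\phi_n+(x-c)_+$ and the weak convergence in Lemma 4(c), and let $\delta\to0$. We obtain
$$\limsup_n\sum_jc_j\Pi_n(\phi_n;a_j,t_j)\le\inf_{c\ge0}\{c\epsilon+E(\mathcal L_\infty-c)_+\},\tag{18}$$
where $(\boldsymbol\xi_\infty,\zeta)$ is standard normal and
$$\mathcal L_\infty=\sum_jc_j\mathcal B_{a_j}(\|\boldsymbol\xi_\infty\|)e^{t_j\zeta-t_j^2/2}.$$
By the Neyman–Pearson lemma, the right side of (18) equals $\sum_jc_j\Psi(a_j,t_j)$ for a level-$\epsilon$ rule that is a nondecreasing function of $\mathcal L_\infty$. Such a rule is monotone.

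The monotone level-$\epsilon$ rules form a convex set. This set is compact in $L_1$ of the Gaussian null law, since diagonal selection on rational points gives a subsequence converging almost everywhere. Each map $\psi\mapsto\Psi(a,t)$ is linear and continuous on it. Because (18) holds for all weights, the separation theorem gives one rule with $\Psi\ge\liminf\Pi_n$ at all the chosen points. The finite intersection property extends this to all points. ∎

**Proof of Corollary 1.** By Theorem 2, it suffices to compare Gaussian powers. The rules in (i) are the Neyman–Pearson rules against the corresponding spherical mixtures, and each is unique up to null sets. The two one-coordinate rules keep their powers at $(a,\tau)$ but differ from the optimal rule there. This proves (i). Each has power $\epsilon$ when only the other coordinate is shifted, which proves (ii). In (iii), the two rules have the same conditional size given $r$. For $r^2<c$, the second is the unique conditionally most powerful rule against $t>0$. ∎

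**Proof of Theorem 3.** We use the Chernoff bound $-2\log P(\chi_p^2\ge p+y)\ge H_p(y)$ and the elementary inequalities
$$\frac{y^2}{2(p+y)}\le H_p(y)\le\frac{y^2}{p+y},\qquad cH_p(y)\le H_p(cy)\le c^2H_p(y)\quad(c\ge1).\tag{19}$$

*Size.* Let $y$ solve $y\{1+\log(1/y)\}=\epsilon_n$, so that $\chi_4^2(\epsilon_n)=-2\log y$. Rejection implies either that $P_\xi\le y$, or that $P_\xi>y$ and $P_\xi P_S\le y/|\mathcal D|$ for some member of $\mathcal D$.

Cover $(y,1]$ by consecutive intervals whose endpoints have ratio $1+\delta$. By Theorem 1, each interval and each member of $\mathcal D$ contributes at most $\{1+o(1)\}\delta y/|\mathcal D|$. The size is thus at most
$$\{1+o(1)\}\,y\Big\{1+\delta+\frac{\delta\log(1/y)}{\log(1+\delta)}\Big\}.$$
Let $\delta\to0$.

*Power.* Lemma 2 and (12) give
$$\|\boldsymbol\xi\|^2=p+\{1+o(1)\}a_n^2+O_p(\sqrt p+a_n).$$
If $H_p(a_n^2)\ge\sqrt{\ell_n}$, the last term is $o_p(a_n^2)$ by (19). In all cases, therefore,
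$$-2\log P_\xi\ge\{1-o_p(1)\}H_p(a_n^2)-\sqrt{\ell_n}.$$

Put $t=\min(t_n,\log n)$, and suppose that $t^2\ge2\lambda_n$. For fixed small $\delta$ and large $n$, the set $\mathcal D$ contains a pair satisfying the conditions of Lemma 3. For this pair, $\|\mathbf S\|\ge(1-4\delta)t-O_p(1)$. Since $d_*=o(\lambda_n)$, we get $-2\log P_S\ge(1-9\delta)t^2$ with probability tending to one.

Also $\log|\mathcal D|\le\{1+o(1)\}\lambda_n$. Thus, whether or not $t^2\ge2\lambda_n$, with probability tending to one,
$$F_n\ge(1-\delta)H_p(a_n^2)+\{(1-9\delta)t^2-2(1+\delta)\lambda_n\}_+-\sqrt{\ell_n}.$$
If $t=\log n$, the right side is of larger order than $\ell_n$. Otherwise, for $\delta$ small relative to $\delta_0$, (19) shows that it is at least $2(1+\delta)\ell_n-\sqrt{\ell_n}$. Since $\chi_4^2(\epsilon_n)\sim2\ell_n$, part (a) follows.

*Lower bound.* Replacing $t$ by $\max(t,1)$ preserves the hypothesis and does not decrease $\Pi_n$, so assume $t\ge1$. The hypothesis gives $a=\tilde O(1)$ and $t=O(\sqrt{\log n})$.

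Let $\mathcal S_n\subset\mathcal S$ be a maximal grid with spacing $\lambda_n^2/\log n$, so that $\log|\mathcal S_n|\sim\lambda_n$. Draw $s$ uniformly from $\mathcal S_n$, and draw $\beta$ from the prior with size $t/(1-\delta)$. Put $a'=a/(1-\delta)$. Independently, draw $\boldsymbol\theta$ from $N(\mathbf 0,a'^2I/p)$ conditioned on $a'\le\|\boldsymbol\theta\|\le(1+\delta)a'$, with $\boldsymbol\theta=\mathbf 0$ if $a=0$. By Lemma 4(a), $\Pi_n(\phi_n;a,t)\le\bar E\phi_n+o(1)$.

The conditioning event has probability bounded below, uniformly in $p$. Bounding $\mathcal B$ by a constant times the unconditioned Gaussian integral gives
$$2\log\mathcal B\le C_\delta-p\log(1+a'^2/p)+\frac{a'^2\|\boldsymbol\Xi\|^2}{p+a'^2}.$$
By Lemma 4(b) and (19), under $\bar P$,
$$2\log\mathcal B\le(1+C\delta)H_p(a^2)+O_p(\sqrt{\ell_n}).\tag{20}$$

Next, $\bar{\mathcal L}$ is the average of $\mathcal L_{s'}$ over $\mathcal S_n$. Lemma 4(d) and Markov's inequality give $\bar{\mathcal L}\le\mathcal L_s/|\mathcal S_n|+O_p(1)$, where $s$ is the value drawn. Lemma 4(c) then yields
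$$2\log\bar{\mathcal L}\le\{(1+C\delta)t^2-2(1-\delta)\lambda_n\}_++O_p(1).\tag{21}$$

The constant $C$ in (20) and (21) is absolute. For $\delta$ small relative to $\delta_0$, the two leading terms sum to at most
$$(1-\delta)\mathcal H_n\{(1+\delta_0)a,(1+\delta_0)t\}\le2(1-\delta)\ell_n.$$
So the event $\mathcal A=\{\mathcal B\bar{\mathcal L}\le e^{(1-\delta/2)\ell_n}\}$ has $\bar P$-probability tending to one. By (17),
$$\bar E\phi_n\le O(\epsilon_n)e^{(1-\delta/2)\ell_n}+o(1)\to0.\qquad∎$$
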